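# Optimal Value Functions in Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine which functions of $b$ are the optimal value of a program

$$\text{Maximise } \frac{c'x}{d'x}\quad\text{subject to } Ax=b,\ x\ge 0$$

with bounded feasible sets and positive denominator. They are exactly the semistrictly quasiconcave, piecewise linear fractional functions whose denominators satisfy a cycle condition along the level sets. Concave-convex fractional programs over compact convex sets yield no further piecewise linear fractional function. Four pieces can already force the number of columns of $A$ to be exponential in the length of the data.

**Zusammenfassung:** Die Optimalwertfunktionen gebrochen-linearer Programme mit beschränkten zulässigen Bereichen und positivem Nenner werden charakterisiert. Es sind genau die semistreng quasikonkaven, stückweise gebrochen-linearen Funktionen, deren Nenner längs der Niveaumengen eine Zyklenbedingung erfüllen.

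## Introduction

Swarup's dual [12] of a linear fractional program has two price vectors, $u$ for the numerator and $v$ for the denominator. His duality theorem gives the optimal value as $u'b/v'b$, with $u$ and $v$ read off from an optimal basis. As $b$ varies, the optimal value is therefore patched together from finitely many such quotients. We ask which patchworks occur: given the quotients, is there a program behind them?

In linear programming the answer is classical. Every concave piecewise linear function on a polytope is an optimal value function, and one column for each vertex of its cells is enough. Blair and Jeroslow [3] described the value functions of integer programs, and Hempel, Goulart and Lygeros [8] treated the inverse problem for solution maps of linear programs. In fractional programming, duality for a fixed $b$ is well developed [4, 5, 10, 11], and Bitran and Magnanti [2] and Wolf [13] follow the optimum of a given program as the right-hand side moves. That the optimal value is quasiconcave and piecewise linear fractional is elementary, and we claim no novelty for it. We know of no earlier converse.

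The obvious converse is false, because the denominators of the pieces must also fit together along each level set. Theorems 1 and 2 show that this condition, with semistrict quasiconcavity, is necessary and sufficient. Theorem 3 gives cases in which the condition is automatic. Theorem 4 shows that the number of columns needed is not bounded by any function of the number of pieces.

Three devices have precedents. We use Dinkelbach's parametric function [6]. Our rescaling of cells, and the use of simple connectivity to obtain it, resemble Voronoi's canonical scalings as treated by Garber, Gavrilyuk and Magazinov [7]. Weights that decrease quickly from level to level are familiar from the construction of concave utility functions [1, 9].

Transposition is marked by a prime, and vectors are compared componentwise.

## Fractional Programs and their Value Functions

The primal and dual problems of [12] are

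$$\text{(P—P)}\qquad \text{Maximise } \frac{c'x}{d'x}\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

$$\text{(D—P)}\qquad \text{Minimise } \frac{u'b}{v'b}\quad\text{subject to } v'b\,(A'u-c)-u'b\,(A'v-d)\ge0,\ \ v'b\ge0, \tag{2}$$

where $u'b$ and $v'b$ may not both vanish. The matrix $A$ has columns $a_1,\dots,a_n\in\mathbb R^m$ and rank $m\ge2$.

We assume that the feasible sets are bounded and that $d'x>0$ on them whenever $b\neq0$. Then $d>0$, and the columns are nonzero and generate a pointed cone. After row operations and a scaling of the variables, all columns lie in the hyperplane $H=\{b:b_1=1\}$. The optimal value $Z(b)$ is unchanged when $b$ is multiplied by a positive number, so we regard it as a function on $\Omega=\operatorname{conv}(a_1,\dots,a_n)$. Interiors and boundaries are taken in $H$.

If $v'b>0$ and $\lambda=u'b/v'b$, the constraint of (D—P) reads

$$(u-\lambda v)'a_j\ \ge\ c_j-\lambda d_j\qquad(j=1,\dots,n). \tag{3}$$

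Multiplying (3) by a feasible $x$ gives weak duality, $Z(b)\le\lambda$.

Now let $\Omega\subset H$ be any polytope of dimension $m-1$. A function $f:\Omega\to\mathbb R$ is *realised by* (P—P) if $f=Z$ for some program with $d>0$ whose columns have convex hull $\Omega$.

We also consider the concave-convex programs

$$\text{(C—P)}\qquad \text{Maximise } \frac{N(b,x)}{D(b,x)}\quad\text{over all } x \text{ with } (b,x)\in X. \tag{4}$$

Here $X$ is a compact convex set projecting onto $\Omega$, $N$ is continuous and concave, and $D$ is continuous, convex and positive. Either $N\ge0$ or $D$ is affine. This class contains (P—P).

We need three properties of a function $f$ on $\Omega$.

(i) $f$ is *semistrictly quasiconcave* if $f(a)>f(b)$ implies $f>f(b)$ on the open segment from $a$ to $b$. A continuous function of this kind is quasiconcave, so the sets $\{f\ge\lambda\}$ and $\{f>\lambda\}$ are convex.

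(ii) $f$ is *piecewise linear fractional* if $\Omega$ is a union of finitely many $(m-1)$-dimensional polytopes $\Omega_i$, the *cells*, with $f(b)=u_i'b/v_i'b$ and $v_i'b>0$ on $\Omega_i$. Such an $f$ is continuous. We write $f(\Omega_i)=[\alpha_i,\beta_i]$ and $y_i(\lambda)=u_i-\lambda v_i$, so that

$$y_i(\lambda)'b=(f(b)-\lambda)\,v_i'b\qquad(b\in\Omega_i). \tag{5}$$

A cell is *flat* if $\alpha_i=\beta_i$. It is *active* at the level $\lambda$ if $\alpha_i<\lambda\le\beta_i$.

(iii) The *cycle condition* holds at the level $\lambda$ if there are numbers $t_i>0$, one for each active cell, such that for any two active cells

$$t_i\,v_i'b=t_j\,v_j'b\qquad\text{whenever } b\in\Omega_i\cap\Omega_j \text{ and } f(b)=\lambda. \tag{6}$$

These equations prescribe the ratios $t_j/t_i$. They are solvable exactly when the ratios multiply to one around every closed chain. Thus (iii) says that

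$$\prod_{k=1}^{s}\frac{v_{i_k}'b^{k+1}}{v_{i_k}'b^{k}}=1 \tag{7}$$

whenever $b^1,\dots,b^s,b^{s+1}=b^1$ are points of level $\lambda$ and each pair $b^k,b^{k+1}$ lies in an active cell $\Omega_{i_k}$.

**Lemma 1:**

*Let two quotients $u'b/v'b$ and $\bar u'b/\bar v'b$ with positive denominators agree on a polytope $F\subset H$, and let them be nonconstant there. Then there is $t>0$ with $\bar u'b=t\,u'b$ and $\bar v'b=t\,v'b$ on $F$.*

**Proof:**

The polynomial identity $(u'b)(\bar v'b)=(\bar u'b)(v'b)$ holds on the linear span of $F$. On this span the forms $u'b$ and $v'b$ are linearly independent. Hence $v'b$ divides $\bar v'b$, and the assertion follows. ∎

**Theorem 1:**

*(a) The optimal value of (P—P) is piecewise linear fractional.*

*(b) If a piecewise linear fractional function $f$ is the optimal value of a program (C—P), then $f$ is semistrictly quasiconcave. It satisfies the cycle condition at every level, for every choice of cells.*

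**Proof:**

(a) For a basis $B$ put $u_B'=c_B'B^{-1}$ and $v_B'=d_B'B^{-1}$, as in [12]. The numbers $\lambda$ for which this pair satisfies (3) form a closed interval, possibly empty. Let $\Omega_B$ consist of those $b\in H$ with $B^{-1}b\ge0$ for which $u_B'b/v_B'b$ lies in this interval. Since $v_B'b>0$ when $b\in H$ and $B^{-1}b\ge0$, the set $\Omega_B$ is a polytope. By weak duality the basic solution is optimal on it, and $Z=u_B'b/v_B'b$ there.

Given $b\in\Omega$, put $\lambda=Z(b)$. The linear program with objective $(c-\lambda d)'x$ has optimum $0$ and has a primal and dual feasible basis $B$. Then $b\in\Omega_B$. So the polytopes $\Omega_B$ cover $\Omega$, and hence so do those of full dimension.

(b) For each $\lambda$ in the range of $f$, the function $N-\lambda D$ is concave. If $f(a)>f(b)=\lambda$, it is positive at an optimal point over $a$ and zero at an optimal point over $b$. It is therefore positive between them, which proves semistrict quasiconcavity.

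Let $q(b)>0$ be the largest value of $D$ among the optimal solutions for $b$. Since $X$ is compact and $f$ is continuous, $q$ is upper semicontinuous. Fix a cell $\Omega_i$ and put $r(b)=q(b)/v_i'b$ on it. We claim that

$$a,b\in\Omega_i,\quad f(a)<f(b)\quad\Longrightarrow\quad r(a)\ge r(b). \tag{8}$$

Choose $\mu$ strictly between $f(a)$ and $f(b)$, and an interior point $e^0$ of $\Omega_i$ with $f(e^0)=\mu$. The function

$$G(e)=\max\{N(e,x)-\mu D(e,x):(e,x)\in X\}$$

is concave on $\Omega$ and has the sign of $f(e)-\mu$. Hence there is a vector $z$ with $z'e\ge G(e)$ on $\Omega$ and $z'e^0=0$. Near $e^0$, the inequality $y_i(\mu)'e\ge0$ implies $z'e\ge0$. Both forms vanish at $e^0$, so $z=\tau y_i(\mu)$ for some $\tau$. By (5),

$$\tau\,(f(e)-\mu)\,v_i'e\ \ge\ G(e)\ \ge\ (f(e)-\mu)\,q(e)\qquad(e\in\Omega_i).$$

Taking $e=a$ and $e=b$ gives $r(a)\ge\tau\ge r(b)$, which is (8).

Now let $\Omega_i$ be active at $\lambda$, and put $t_i=\inf\{r(a):a\in\Omega_i,\ f(a)<\lambda\}$. Let $b\in\Omega_i$ have level $\lambda$. By (8), $r(b)\le t_i$. Also $b$ is a limit of points of $\Omega_i$ of lower level, so upper semicontinuity gives $r(b)\ge t_i$. Thus

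$$q(b)=t_i\,v_i'b\qquad(b\in\Omega_i,\ f(b)=\lambda). \tag{9}$$

The left side does not depend on $i$, and (6) follows. ∎

## The Converse Theorem

**Theorem 2:**

*Let $f$ be piecewise linear fractional and semistrictly quasiconcave. If the cycle condition holds at every level for some choice of cells, then $f$ is realised by (P—P). When the cells meet in common faces, it suffices that the condition hold at the values which $f$ takes at their vertices.*

**Proof:**

A constant $f$ is realised by the vertices of $\Omega$ with $c_j=f$ and $d_j=1$. So let $f$ be nonconstant.

We may suppose that the cells meet in common faces. Otherwise we cut $\Omega$ by all facet hyperplanes of all cells, and let each new cell inherit its pair $(u_i,v_i)$ from an old cell containing it. If the new cell is active at a level, so is the old one, and thus the cycle condition persists.

On a flat cell $f=\max f$, as one sees by joining an interior point to a maximiser.

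The plan is to realise $f$ separately on thin layers between two levels (Steps 1–3), and then to join the layers (Step 4).

*Step 1. Let $\Omega_i$ be a cell that is not flat, let $\lambda\in[\alpha_i,\beta_i]$ and let $b\in\Omega$. If $f(b)\ge\lambda$, then $y_i(\lambda)'b\ge0$. If $f(b)>\lambda$, then $y_i(\lambda)'b>0$.*

For $\alpha_i<\lambda<\beta_i$, take an interior point $a$ of $\Omega_i$ of level $\lambda$. The segment from $a$ to $b$ starts inside $\Omega_i$, and $f\ge\lambda$ on it. So (5) gives the first assertion. Passing to the limit in $\lambda$ gives it for $\lambda=\beta_i$, and for $\lambda=\alpha_i$ when $f(b)>\alpha_i$. A point of level $\alpha_i$ is a limit of points of higher level, by semistrict quasiconcavity. This covers the remaining case.

For the second assertion, suppose that $f(b)>\lambda$ and $y_i(\lambda)'b=0$. If $\lambda>\alpha_i$, move $b$ slightly towards a point of $\Omega_i$ of level $\alpha_i$. The value of $f$ stays above $\lambda$ while the form becomes negative, contrary to the first assertion.

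If $\lambda=\alpha_i$, take $a\in\Omega_i$ of level $\lambda$, and a point $e$ close to $a$ on the open segment from $a$ to $b$. Then $v_i'e>0$, $y_i(\lambda)'e=0$, and $\mu=f(e)$ lies in $(\alpha_i,\beta_i)$. Hence $y_i(\mu)'e=-(\mu-\lambda)v_i'e<0$, again a contradiction.

*Notation for Steps 2 and 3.* Fix two consecutive values $\alpha<\beta$ among those taken by $f$ at vertices of cells, and put $O=\{\alpha<f<\beta\}$. Let $J$ index the cells meeting $O$. These are exactly the cells active at $\beta$, and each has $[\alpha_i,\beta_i]\supset[\alpha,\beta]$. For $i\in J$ multiply $(u_i,v_i)$ by the number $t_i$ belonging to the level $\beta$. Then (6) holds at that level with all multipliers equal to one.

If the face $\Omega_i\cap\Omega_j$ meets $O$, it has a vertex of level at most $\alpha$ and one of level at least $\beta$. So $f$ is nonconstant on it and takes the value $\beta$ there. By Lemma 1 and (6),

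$$u_i'b=u_j'b,\qquad v_i'b=v_j'b\qquad\text{on }\Omega_i\cap\Omega_j. \tag{10}$$

By (6) and (10), the formula $g_\lambda(b)=y_i(\lambda)'b$ for $b\in\Omega_i$ defines a continuous function on

$$R=\bigcup_{i\in J}\Omega_i\cap\{\alpha<f\le\beta\}.$$

*Step 2. Let $U\subset O$ be convex and open in $\Omega$, and let $U$ meet $\Omega_i$. Then*

$$y_i(\lambda)'b\ge g_\lambda(b)\qquad(b\in U,\ \alpha\le\lambda\le\beta). \tag{11}$$

Let $\Omega_j\cap\Omega_k$ be a common facet that meets $O$. Choose a form $w'b$ which vanishes on this facet and is positive in the interior of $\Omega_k$. By (10),

$$y_j(\lambda)-y_k(\lambda)=\sigma(\lambda)\,w$$

with $\sigma$ affine. For $\alpha<\lambda<\beta$, evaluate this at an interior point of $\Omega_k$ of level $\lambda$. Step 1 gives $\sigma(\lambda)\ge0$, and so $\sigma\ge0$ on $[\alpha,\beta]$. Consequently $g_\lambda$ is the minimum of the two forms on $(\Omega_j\cup\Omega_k)\cap O$.

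A segment in $U$ with end points in general position passes from cell to cell only through relative interiors of such facets. So $g_\lambda$ is concave along it, and by continuity $g_\lambda$ is concave on $U$. It equals $y_i(\lambda)'b$ on a nonempty open part of $U$, which proves (11).

*Step 3. Call a closed interval $I\subset[\alpha,\beta]$ good if*

$$y_i(\lambda)'b\ \ge\ y_j(\lambda)'b\qquad\text{for all } i,j\in J,\ \lambda\in I, \text{ and } b\in\Omega_j \text{ with } f(b)\in I. \tag{12}$$

*Then $[\alpha,\beta]$ can be divided into finitely many good intervals.*

Subintervals of good intervals are good. By compactness it suffices to show that, for small $\delta>0$ depending on $\nu$, the interval $[\nu,\nu+\delta]$ is good when $\alpha\le\nu<\beta$, and $[\nu-\delta,\nu]$ is good when $\alpha<\nu\le\beta$. We may fix $i$ and $j$. By continuity we need only treat points $b$ whose level is interior to the interval.

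Case (i): $I=[\nu,\nu+\delta]$. By Step 1, the form $y_i(\nu)'b$ has a positive minimum $\varepsilon$ on the compact set $\{f\ge\beta\}$. The set

$$U=\{b\in\Omega: f(b)>\nu,\ y_i(\nu)'b<\varepsilon\}$$

therefore satisfies the hypotheses of Step 2, and (12) holds for $b\in U$. Let $M$ bound $|v_i'b|$ and $|v_j'b|$ on $\Omega$. If $b\in\Omega_j\setminus U$ has its level in $(\nu,\nu+\delta)$, then

$$y_i(\lambda)'b\ge\varepsilon-M\delta,\qquad y_j(\lambda)'b\le M\delta .$$

So $\delta\le\varepsilon/(2M)$ suffices.

Case (ii): $I=[\nu-\delta,\nu]$. Put

$$U=\{b\in\Omega: f(b)>\alpha,\ y_i(\nu)'b<0\}.$$

By Step 1, $f<\nu$ on $U$, so Step 2 applies. We draw two consequences. The first is

$$y_i(\nu)'b\ge y_j(\nu)'b\qquad(b\in\Omega_j,\ \alpha<f(b)<\nu). \tag{13}$$

For $b\in U$ this is (11). For $b\notin U$ the left side is nonnegative and the right side is negative. The second is

$$y_i(\lambda)'b\ge y_j(\lambda)'b\qquad(b\in\Omega_j,\ f(b)=\nu,\ y_i(\nu)'b=0,\ \alpha\le\lambda\le\beta). \tag{14}$$

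Indeed, the open segment from such a $b$ to a point of $U$ lies in $U$, and $g_\lambda$ is continuous at $b\in R$.

For $\alpha<\mu<\beta$, the vertices of the section $\Omega_j\cap\{f=\mu\}$ lie on edges of $\Omega_j$ running from a level at most $\alpha$ to a level at least $\beta$. As (12) is linear in $b$, it suffices to treat each of these finitely many edges.

On the linear span of such an edge, define $e(\mu)$ by $u_j'e(\mu)=\mu$ and $v_j'e(\mu)=1$. This vector is affine in $\mu$. For $\mu\in[\alpha,\beta]$ it is a positive multiple of the point of the edge of level $\mu$. We must show that

$$S(r,s)=\bigl(y_i(\nu-r)-y_j(\nu-r)\bigr)'e(\nu-s)=S_0+S_1r+S_2s+S_3rs$$

is nonnegative for all small $r,s\ge0$.

Step 1 gives $S(s,s)\ge0$ for small $s\ge0$. So $S_0\ge0$, and we are done if $S_0>0$. Let $S_0=0$. Then $y_i(\nu)'e(\nu)=0$, so (14) gives $S_1\ge0$, while (13) gives $S_2\ge0$. If $S_1>0$, then $S=r(S_1+S_3s)+S_2s\ge0$ for small $s$. The case $S_2>0$ is symmetric. If $S_1=S_2=0$, then $S(s,s)\ge0$ gives $S_3\ge0$. This completes Step 3.

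*Step 4. Construction of the program.*

Apply Step 3 between all consecutive vertex values. We obtain levels

$$\min f=\mu_0<\mu_1<\dots<\mu_L=\max f.$$

With the $k$-th interval come an index set $J_k$ and rescaled pairs $(u_i^k,v_i^k)$ for which (12) holds on that interval. The polytopes

$$Q_{ik}=\Omega_i\cap\{\mu_{k-1}\le f\le\mu_k\}\qquad(i\in J_k),$$

together with the flat cells, cover $\Omega$.

Let $0<\theta<1$. For each $Q_{ik}$ and each of its vertices $a$, introduce a column $a$ *of class $k$* with coefficients

$$c_a=\theta^k\,(u_i^k)'a,\qquad d_a=\theta^k\,(v_i^k)'a.$$

For each vertex $a$ of a flat cell, introduce a column of class $L+1$ with $c_a=\theta^{L+1}\mu_L$ and $d_a=\theta^{L+1}$. The same point may serve for several columns. Every column has $d_a>0$ and $c_a/d_a=f(a)$.

Write $b$ as a convex combination of the vertices of a $Q_{ik}$ or flat cell containing it. This gives a feasible solution of value $f(b)$, so $Z\ge f$. Also $Z\le\mu_L$, so $Z=f$ on the flat cells.

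For $b\in Q_{ik}$ we show that $\theta^k(u_i^k,v_i^k)$ is feasible for (D—P). By (3), it suffices to prove for every column that

$$\theta^k\,(u_i^k-\lambda v_i^k)'a\ \ge\ (f(a)-\lambda)\,d_a\qquad(\mu_{k-1}\le\lambda\le\mu_k). \tag{15}$$

Both sides are affine in $\lambda$, so only the two end points matter. This leaves finitely many inequalities. Let the column have class $l$, so that $d_a$ is $\theta^l$ times a positive constant.

- If $l=k$, then (15) is (12).
- If $f(a)=\lambda$, then (15) follows from Step 1.
- If $l>k$ and $f(a)\ne\lambda$, then $f(a)>\lambda$. By Step 1 the left side is a positive multiple of $\theta^k$. The right side is of order $\theta^l$, so (15) holds for small $\theta$.
- If $l<k$ and $f(a)\ne\lambda$, then $f(a)<\lambda$. The right side is a negative multiple of $\theta^l$ and the left side is $O(\theta^k)$, so (15) holds for small $\theta$.

For small $\theta$, weak duality now gives $Z\le f$. Hence $Z=f$. ∎

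**Corollary:**

*For a piecewise linear fractional function $f$ on $\Omega$, the following are equivalent:*

*(a) $f$ is realised by (P—P);*

*(b) $f$ is the optimal value of a program (C—P);*

*(c) $f$ is semistrictly quasiconcave and satisfies the cycle condition at every level.*

*In particular, every semistrictly quasiconcave quotient of two continuous piecewise linear functions, with positive denominator, is realised by (P—P).*

For the last statement, take cells on which both functions are linear and put $t_i=1$.

**Theorem 3:**

*A semistrictly quasiconcave, piecewise linear fractional function $f$ is realised by (P—P) in each of the following cases:*

*(i) $m=2$;*

*(ii) $m\ge4$, $f$ is constant on the boundary of $\Omega$, and the set of maximisers of $f$ does not have dimension $m-2$.*

**Proof:**

Case (i): An active cell has exactly one point $b$ of the given level. Put $t_i=1/v_i'b$.

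Case (ii): Let the cells meet in common faces, and let $\alpha<\beta$ be consecutive vertex values. By Theorem 2 it suffices to verify the cycle condition at $\beta$.

By quasiconcavity the boundary value is $\min f$. So $\{f>\alpha\}$ is a bounded open convex subset of $H$. It contains the nonempty polytope $K=\{f\ge\beta\}$. Shrink $\{f>\alpha\}$ slightly towards a point of $K$, so that it still contains $K$. The set $O=\{f>\alpha\}\setminus K$ deformation retracts along rays onto the boundary of the shrunken set, which is a sphere of dimension $m-2\ge2$. Hence $O$ is simply connected.

Whenever $\Omega_i\cap\Omega_j$ meets $O$, the function $f$ is nonconstant on this face. By Lemma 1, $v_i'b/v_j'b$ is then constant on the whole face.

Call a positive continuous function on an open part of $O$ *admissible* if, on every cell $\Omega_i$, its quotient by $v_i'b$ is locally constant. Near any $b^0\in O$, the expressions $v_i'b/v_i'b^0$ on the cells containing $b^0$ fit together to an admissible function. The quotient of two admissible functions is locally constant. Since $O$ is simply connected, continuation along paths gives an admissible function on all of $O$. On the convex set $\Omega_i\cap O$ it equals $t_iv_i'b$ with a constant $t_i>0$. Therefore

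$$t_iv_i'b=t_jv_j'b\quad\text{on all of }\Omega_i\cap\Omega_j,\text{ if this face meets }O. \tag{16}$$

Now let $b$ be any point of level $\beta$ in two active cells $\Omega_i$ and $\Omega_j$. Take an open ball $V\subset\{f>\alpha\}$ about $b$. Make it so small that it meets only cells containing $b$, and that $K$ agrees in $V$ with its tangent cone at $b$.

If $\beta<\max f$, then $\dim K=m-1$. So in every case $\dim K\ne m-2$, and $V\cap O=V\setminus K$ is connected. (For $\dim K\le m-3$ this is clear. A point outside a proper closed convex cone $T$ of full dimension can be moved, opposite to a fixed interior direction of $T$, into the convex set $-\operatorname{int}T$ without meeting $T$.)

Both $\Omega_i$ and $\Omega_j$ meet $V\cap O$. They are thus joined by a chain of cells containing $b$, in which consecutive cells have a common point in $O$. Applying (16) along the chain gives (6). ∎

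Examples 2 and 3 below show that, in case (ii), neither $m=3$ nor a set of maximisers of dimension $m-2$ can be admitted.

## The Number of Variables

Let $h\ge1$ be an integer, and let $m=3$. On $\Omega=\{(1,\xi,\eta):0\le\xi\le1,\ 0\le\eta\le h\}$ put

$$f_h=\min\left\{\frac{\xi}{1+\xi},\ \frac{\eta}{1+\eta},\ \frac{h(1-\xi)}{1+\eta},\ \frac14\right\}. \tag{17}$$

**Theorem 4:**

*The function $f_h$ is piecewise linear fractional with four quadrilateral cells, and is realised by (P—P). The least number $n(h)$ of variables in a three-row program (P—P) realising it satisfies*

$$\tfrac34(h+1)\le n(h)\le 24h+28 .$$

**Proof:**

The first quotient is at most $1/4$ only for $\xi\le1/3$, and the third only for $\xi\ge1/2$. The four terms therefore attain the minimum on the following quadrilaterals in $\Omega$:

$$\Omega_1:\ \xi\le\tfrac13,\ \xi\le\eta;\qquad\qquad \Omega_2:\ \eta\le\tfrac13,\ \eta\le\xi,\ \eta\le h(1-\xi);$$

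$$\Omega_3:\ h(1-\xi)\le\eta,\ 4h(1-\xi)\le1+\eta;\qquad \Omega_4:\ \xi\ge\tfrac13,\ \eta\ge\tfrac13,\ 4h(1-\xi)\ge1+\eta.$$

They meet in common faces, and the vertex values are $0$ and $1/4$. The cell $\Omega_4$ is flat, and $\Omega_1$ and $\Omega_3$ are disjoint. The denominators in (17) agree on the edges $\Omega_1\cap\Omega_2$ and $\Omega_2\cap\Omega_3$, each of which meets every level. So the cycle condition holds, and at each level in $(0,1/4]$ it forces $t_1=t_2=t_3$.

A minimum of linear fractional functions with positive denominators is semistrictly quasiconcave. Indeed $f\ge\lambda$ is a system of linear inequalities, and $f>\lambda$ is the corresponding strict system. Thus Theorem 2 applies.

*Upper bound.* Let $0\le\lambda\le1/4$. We have

$$(y_1(\lambda)-y_2(\lambda))'b=(1-\lambda)(\xi-\eta),\qquad (y_3(\lambda)-y_2(\lambda))'b=h(1-\xi)-\eta.$$

Hence (12) always holds for adjacent cells. Further, $y_1(\lambda)'b\ge1/8$ on $\Omega_3$, and $y_3(\lambda)'b\ge(5h-3)/12\ge1/6$ on $\Omega_1$. By (5), $y_j(\lambda)'b\le(1+h)\,|f_h(b)-\lambda|$ on $\Omega_j$.

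Every interval of length $1/(8(h+1))$ is therefore good, and $2(h+1)$ such intervals suffice. In Step 4 each interval contributes three quadrilaterals, that is, twelve columns. The flat cell contributes four.

*Lower bound.* Let a program with $n$ columns realise $f_h$, and let $\Omega_B$ be as in the proof of Theorem 1. Consider the bases $B$ for which $\Omega_B\cap\Omega_1$ is two-dimensional. These intersections cover $\Omega_1$. For each such basis, Lemma 1 gives

$$(u_B,v_B)=\tau_B\,(u_1,v_1),\qquad\tau_B>0.$$

Then $\tau_B=d_j/v_1'a_j$ for each of the three columns of $B$. Hence the $\tau_B$ take at most $n/3$ different values.

For such a value $\tau$, let $\Lambda_\tau$ be the set of levels attained on the polygons $\Omega_B\cap\Omega_1$ with $\tau_B=\tau$. The sets $\Lambda_\tau$ cover $[0,1/4]$. We show that each has diameter at most $1/(1+h)$.

Let $\lambda<\mu$ belong to $\Lambda_\tau$. At the level $\mu$, equation (9) holds with $t_1=t_2=t_3=t$. Some $b\in\Omega_1$ of this level has an optimal basic solution with denominator $\tau v_1'b$. Since $q(b)$ is the largest optimal denominator, $t\ge\tau$.

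Let $b^*$ be the point of $\Omega_3$ with $\eta=h$ and level $\mu$. By (9) it has an optimal solution $x$ with $d'x=t(1+h)$. The pair $\tau(u_1,v_1)$ satisfies (3) at $\lambda$. Multiplying (3) by $x$, we find

$$\tau\ \ge\ \tau\,y_1(\lambda)'b^*\ \ge\ (\mu-\lambda)\,d'x\ \ge\ (\mu-\lambda)\,\tau\,(1+h).$$

So $\mu-\lambda\le1/(1+h)$. At least $(1+h)/4$ values $\tau$ are thus needed, and $n/3\ge(1+h)/4$. ∎

The data of $f_h$ have $O(\log h)$ digits, so $n(h)$ is exponential in their length.

## Numerical Examples

**Example 1.** The construction of Step 4 can produce a convex corner. For $0\le\xi\le2$ consider

$$\text{Maximise }\ \frac{2x_2+x_3+3x_4}{2x_1+2x_2+x_3+x_4}$$

$$\text{subject to }\ x_1+x_2+x_3+x_4=1,\quad x_2+x_3+2x_4=\xi,\quad x\ge0.$$

For $\xi\le1$ the first two columns form an optimal basis, with dual solution $u'=(0,2)$, $v'=(2,0)$. For $\xi\ge1$ the last two do, with $u'=(-1,2)$, $v'=(1,0)$. Thus $Z=\max(\xi,\,2\xi-1)$.

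**Example 2.** Let $m=3$, $|\xi|\le1$, $|\eta|\le2$ and $\omega=2\xi+3\eta$. Let $f$ be the minimum of

$$\varphi_1=\frac{1-\xi}{20-\omega},\quad \varphi_2=\frac{2-\eta}{20-\omega},\quad \varphi_3=\frac{1+\xi}{20+\omega},\quad \varphi_4=\frac{2+\eta}{20+\omega}.$$

This function is semistrictly quasiconcave and vanishes on the boundary of the rectangle. The differences $\varphi_2-\varphi_1$, $\varphi_3-\varphi_1$, $\varphi_4-\varphi_2$ and $\varphi_3-\varphi_2$ have the signs of

$$1+\xi-\eta,\qquad 6\xi-\eta,\qquad 7\eta-2\xi,\qquad(\omega-4)(5-\xi+\eta)$$

respectively, and $5-\xi+\eta>0$. The other two differences follow by central symmetry. So the four regions $\{f=\varphi_i\}$ are polygons, and $f$ is piecewise linear fractional.

At the level $1/25$ all four cells are active. In the coordinates $(\xi,\eta)$, the level curve has the corners

$$b^1=\left(\tfrac1{25},-\tfrac{34}{25}\right),\qquad b^2=\left(\tfrac25,\tfrac75\right),\qquad b^3=-b^1,\qquad b^4=-b^2,$$

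where $\omega=-4,\,5,\,4,\,-5$. The points $b^k$ and $b^{k+1}$ lie in the $k$-th cell. The product (7) is

$$\frac{15}{24}\cdot\frac{16}{15}\cdot\frac{15}{24}\cdot\frac{16}{15}=\frac49\ne1.$$

Hence $f$ is not the optimal value of any program (P—P) or (C—P). The same holds for $\min(f,1/24)$. Its set of maximisers is two-dimensional, because $f(0,0)=1/20$. So Theorem 3 (ii) fails for $m=3$.

**Example 3.** Let $m\ge3$. Write $b=(1,z,\zeta)$ with $z\in\mathbb R^{m-2}$, and put $\rho=\max_k|z_k|-1$. On the polytope given by $\rho\le\frac14$, $\zeta\ge-\frac14$ and $3\zeta\le1-\rho$, let

$$f=-\max\left\{\rho,\ -\zeta,\ \frac{\zeta}{1+\zeta-\rho}\right\}.$$

The denominator is at least $1/2$, and $f=-1/4$ on the boundary. The third term minus the first has the sign of $(\zeta-\rho)(1-\rho)$, hence of $\zeta-\rho$. The third minus the second has the sign of $\zeta$. So $f$ is piecewise linear fractional.

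We have $f\le0$. For $s\ge0$, the inequality $f\ge-s$ says that the three convex functions $\rho-s$, $-\zeta-s$ and $\zeta-s(1+\zeta-\rho)$ are nonpositive, and $f>-s$ says that they are negative. So $f$ is semistrictly quasiconcave.

The maximisers form the cube $\{\zeta=0,\ \rho\le0\}$, of dimension $m-2$. Its points $z=0$ and $z=(1,0,\dots,0)$ both lie in the cell $\{\rho=z_1-1,\ \zeta\ge\max(\rho,0)\}$, whose denominator is $2+\zeta-z_1$. They also both lie in the cell $\{\zeta\le\min(0,-\rho)\}$, whose denominator is $1$. Both cells are active at the level $0$, and the product (7) is $1/2$. So $f$ is not realised, and the restriction on the maximisers in Theorem 3 cannot be dropped.

**Remark:**

The cycle condition is a finite test. For a semistrictly quasiconcave $f$ whose cells meet in common faces, only the vertex values $\lambda$ need be examined. At each of them it suffices to impose (6) at the vertices of the polytopes $\Omega_i\cap\Omega_j\cap\{f=\lambda\}$. When the test succeeds, Step 4 supplies both a program and optimal solutions of (D—P) off the flat cells. These solutions are positive multiples of the given pairs $(u_i,v_i)$.

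**Conclusion:**

For bounded feasible sets and positive denominators, Theorems 1 and 2 determine all optimal value functions of linear fractional programs. Unbounded feasible sets and vanishing denominators have not been treated. The lower bound of Theorem 4 concerns programs whose whole right-hand side is $b$. We have not determined how far additional constraints with fixed right-hand sides can reduce the size.
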